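# A tight exponent for measurement periods in elastic cache networks with static blocked sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Yeh minimize routing cost plus cache deployment cost with an online algorithm that measures marginal costs once per period. With static blocked node sets, it approaches a modified KKT condition, at an unspecified rate. We determine the best exponent that any algorithm can achieve in this setting, when the costs are unknown convex functions with bounded, Lipschitz derivatives.

For every $\gamma>0$ we construct one network with fixed routing on which every randomized algorithm needs $\varepsilon^{-1/2+\gamma}$ periods to meet the condition within $\varepsilon$, for worst-case costs and all small $\varepsilon$. The bound is unconditional. It holds for centralized algorithms that observe the value and derivative of every cost at its current load. Conversely, with these observations and unlimited computation, $O(\varepsilon^{-1/2})$ periods suffice on every fixed network with static blocked sets. Without caches, $O(\log(1/\varepsilon))$ periods suffice.

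## 1 Introduction

An operator who rents cache space must balance its price against the congestion it removes. When the delay curves of the links are not known in advance, this balance is found by trial: the operator installs a strategy, measures the network for a period, and adjusts. Every trial occupies the live network, so the number of periods is a natural measure of an algorithm.

Zhang and Yeh [1] study this problem for arbitrary topologies and convex costs. They derive a *modified condition*, under which each node serves a request in the way that has the least marginal cost, through a neighbor or from its own cache. Their Theorem 4 states that gradient projection converges to this condition when static blocked node sets exclude routing loops. It gives no rate, and they leave Newton-like acceleration to later work. We ask: *how quickly can any algorithm reach the modified condition?*

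Routing alone is a convex problem, so on a fixed network each further digit of accuracy takes a bounded number of periods. One might expect the same with caches. Every cost is still a convex function of one variable, and every cost can be measured separately. We show that the required number of periods can instead be polynomial in $1/\varepsilon$, and we find the exponent.

All our results concern static blocked sets and unknown convex costs with bounded, Lipschitz derivatives. Constants may depend on the network. Our contributions are the following.

- For every $\gamma>0$, we give a fixed-routing network with $2^{O(1/\gamma)}$ nodes on which randomized algorithms need $\varepsilon^{-1/2+\gamma}$ periods in the worst case. The hard link costs depend on $\varepsilon$. The topology, routes, request rates and cache costs do not.
- We give a deterministic algorithm that uses $O(\varepsilon^{-1/2})$ periods on every network. It is centralized, measures costs as well as marginal costs, and is not computationally efficient. Its purpose is to show that the exponent $1/2$ is exact.
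- We note that $O(\log(1/\varepsilon))$ periods suffice when caching is disabled. Elastic caches can therefore increase the number of periods exponentially.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the lower bound and Section 5 the upper bound. Sections 6 and 7 give open questions and conclusions. The proofs are in the appendices.

## 2 Related works

**Routing and caching by marginal costs.** Gallager [2] introduced hop-by-hop routing driven by marginal delays, and Bertsekas et al. [3] accelerated it with second derivatives. Mahdian and Yeh [4] added caches of fixed size, and Zhang and Yeh [1] made the sizes elastic. We know of no earlier lower bound on the number of periods that applies to all algorithms in these cache models.

**Stationary points.** Vavasis [5] proved that deterministic algorithms need $\Omega(\varepsilon^{-1/2})$ queries to find an $\varepsilon$-stationary point of a smooth function on a square. Bubeck and Mikulincer [6] extended this to randomized algorithms, up to logarithms, and gave a nearly matching algorithm. Hollender and Zampetakis [7] removed the logarithm from the upper bound. Carmon et al. [8] treat growing dimension, and the recent paper [9] determines the randomized exponent on the cube in every fixed dimension $d\ge3$.

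These lower bounds hide information in a function of several variables, so they do not apply to a network whose only unknowns are separately observed functions of one variable. Finding KKT points of quadratic programs [10] and equilibria of network congestion games [11] is CLS-complete. Those results concern computation on explicitly given instances of growing size.

**Techniques we borrow.** Fearnley et al. [10] simulate a circuit with one penalty per gate, so that the errors of the gates carry its gradient backward. They also build functions from flat-topped pieces grouped into residue classes. We use both ideas. Our gate penalty is a Fenchel–Young gap, as in lifted neural networks [12]. Unpredictable walks are due to Benjamini et al. [13] and were applied to stationary points in [6]. We use a version of the walk of Häggström and Mossel [14], together with standard additive secret sharing. The upper bound combines the grid warm start of [5] with recursive regularization [15].

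Our lower bound differs from earlier ones in that (i) all unknown functions are convex and univariate, (ii) each is observed separately in every period, and (iii) the network stays fixed as $\varepsilon\to0$.

## 3 Model and problem formulation

### 3.1 Cache-enabled network

We use the flow-level model of [1]. A *network* consists of a graph $(\mathcal V,\mathcal E)$ whose links come in opposite pairs, a catalog $\mathcal C$, server sets $\mathcal S_k$, and request rates $r_i(k)$. Each node $i\notin\mathcal S_k$ also has a nonempty set $\mathcal N_i(k)$ of permitted next hops for item $k$. The permitted hops of each item form an acyclic graph. This is the setting of static blocked sets. Routing is *fixed* if every $\mathcal N_i(k)$ has one element.

A *strategy* gives each $i\notin\mathcal S_k$ a caching fraction $y_i(k)\ge0$ and forwarding fractions $\phi_{ij}(k)\ge0$ for $j\in\mathcal N_i(k)$, with total $1$. All other fractions are zero. The arrival rates, link loads and cache loads are

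$$t_i(k)=r_i(k)+\sum_j t_j(k)\phi_{ji}(k),\qquad F_{ji}=\sum_k t_i(k)\phi_{ij}(k),\qquad Y_i=\sum_k y_i(k).$$

The total cost is $T=\sum D_{ij}(F_{ij})+\sum B_i(Y_i)$. A cost function on $[0,\infty)$ is *admissible* if it is convex, increasing and zero at zero, and its derivative is at most $1$ and $1$-Lipschitz.

### 3.2 Approximate modified condition

The marginal cost of forwarding is defined recursively by

$$\delta_{ij}(k)=D'_{ji}(F_{ji})+\sum_l\phi_{jl}(k)\,\delta_{jl}(k).$$

The chain rule gives $\partial T/\partial\phi_{ij}(k)=t_i(k)\delta_{ij}(k)$ and $\partial T/\partial y_i(k)=B_i'(Y_i)$.

A strategy satisfies the *$\varepsilon$-condition* if, for all $k$, all $i\notin\mathcal S_k$ and all $j,j'\in\mathcal N_i(k)$,

$$\phi_{ij}(k)>\varepsilon\ \Longrightarrow\ \delta_{ij}(k)\le\delta_{ij'}(k)+\varepsilon, \tag{1}$$

$$\phi_{ij}(k)>\varepsilon\ \Longrightarrow\ t_i(k)\delta_{ij}(k)\le B_i'(Y_i)+\varepsilon, \tag{2}$$

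$$y_i(k)>\varepsilon\ \Longrightarrow\ B_i'(Y_i)\le t_i(k)\delta_{ij}(k)+\varepsilon. \tag{3}$$

For $\varepsilon=0$ this is the condition in Theorem 4 of [1].

### 3.3 Problem formulation

An algorithm knows the network but not the costs. In one *period* it installs any strategy and learns the exact value and derivative of every $D_{ij}$ and $B_i$ at the resulting load. Computation and communication are free. The flow-level algorithm of [1] is a special case.

For a given network, let $Q(\varepsilon)$ be the least number of periods with which some randomized algorithm, for all admissible costs, outputs a strategy satisfying the $\varepsilon$-condition with probability at least $1/2$.

## 4 Special case: fixed-routing

To *evaluate* a univariate function at a point will mean to learn its germ there. This includes its value and all derivatives that exist.

**Theorem 1.** *For every integer $d\ge4$ there are a fixed-routing network with $2^{O(d)}$ nodes and a constant $c_d>0$ such that, for all sufficiently small $\varepsilon$,*

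$$Q(\varepsilon)\ \ge\ c_d\,\varepsilon^{-\frac{d-3}{2d+20}}.$$

*This holds even if the cache costs are fixed and known, and each period evaluates every cost at its load.*

The proof, in Appendix E, combines the four lemmas below.

### 4.1 A pairwise reformulation

Suppose a flow of rate $x\in[0,1]$ reaches a cache with cost $\beta Y^2/2$, and misses cost $\beta$ each. Then

$$\min_{y\in[0,1]}\ \beta x(1-y)+\beta y^2/2=\beta x-\beta x^2/2 .$$

An elastic cache thus acts as a link with concave cost. We use this to cancel the convexity of the other links.

Call $f:[0,1]^m\to\mathbb R$ *pairwise* if

$$f(x)=\sum_a f_a(x_a)+\sum_{a<b}f_{ab}(x_a+x_b),$$

where every *component* $f_a$ or $f_{ab}$ has a derivative that is $1$-Lipschitz and at most $1$ in absolute value. A point $x$ is an *$\eta$-KKT point* if, for every $a$, $x_a>0$ implies $\partial_af(x)\le\eta$ and $x_a<1$ implies $\partial_af(x)\ge-\eta$.

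**Lemma 1.** *For every $m$ there are a fixed-routing network with $O(m^2)$ nodes and a constant $C_m$ with the following property. Every pairwise $f$ on $[0,1]^m$ can be assigned admissible costs such that:*

*(a) The cache costs do not depend on $f$. The outcome of a period is determined by evaluating each component at $0$ and at one point that depends only on the strategy.*

*(b) For $\varepsilon$ small in terms of $m$, a rule independent of $f$ turns any strategy satisfying the $\varepsilon$-condition into a $C_m\varepsilon$-KKT point of $f$.*

See Appendix A for the proof.

### 4.2 Circuits

A *circuit* has inputs $u\in[0,N]^d$ and a sequence of gates. An *affine* gate computes an affine function of earlier variables. A *unary* gate applies a continuous piecewise linear function $p:\mathbb R\to\mathbb R$ to one earlier variable. The output is the deepest gate.

The circuit is *$\Lambda$-bounded* if all affine coefficients and constants, all slopes and all values $p(0)$ have absolute value at most $\Lambda$. A *table* is a unary gate applied to an input, with $p$ compactly supported and $|p|\le\Lambda$. Its *primitive* is $s\mapsto\int_{-\infty}^sp$.

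To form a *$\theta$-gradient* at $u$, first compute all gates exactly. Give each unary gate any slope between the least and greatest slopes of $p$ within distance $\theta$ of its argument. Then apply the chain rule. We call $u$ *$(\theta,\omega)$-stationary* if some $\theta$-gradient $g$ satisfies, for all $j$,

$$u_j>0\Rightarrow g_j\le\omega,\qquad u_j<N\Rightarrow g_j\ge-\omega .$$

**Lemma 2.** *Take a $\Lambda$-bounded circuit of depth $H$ with $m$ variables, counting inputs and gates. Let $\Lambda\ge1$, $N\ge4$ and $0<\theta\le1$. There are a pairwise function $f$ on $[0,1]^m$ and a constant $C=C(m,H)$ such that:*

*(a) Suppose only the tables are unknown. Evaluating a component at a point requires only the restriction of each table and its primitive to one interval of length $2$. This interval does not depend on the tables.*

*(b) If $\omega=C\Lambda^{2H}N\eta/\theta\le1$, then the input coordinates of any $\eta$-KKT point of $f$, multiplied by $N$, form a $(\theta,\omega)$-stationary point.*

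See Appendix B for the proof.

### 4.3 A hidden valley

We now build a circuit whose graph has a long valley, with stationary points only at the far end. We cannot store the position of the valley in a table as a function of time, since an algorithm would read the last entry. Instead, $d$ lists hold secret shares, and a point belongs to the valley when its $d$ shares sum to zero.

Let $\rho\ge2$ be an integer, and set

$$n=\rho^d,\qquad N=2n+4,\qquad I=\{-1,0,\dots,N+1\}.$$

A *chain* is a sequence $v_0,\dots,v_n\in\mathbb Z^d$ with $v_0=0$ and $v_s-v_{s-1}\in\{1,2\}^d$. A *cell* is a pair $(j,i)$ with $1\le j\le d$ and $i\in I$. It carries a *label* $\ell_j(i)\in\mathbb Z_\rho^{d^2+1}$. The cells of a point $(i_1,\dots,i_d)\in I^d$ are the pairs $(j,i_j)$. The labels are *faithful* if the points whose $d$ labels sum to zero are exactly the chain points.

Fix a continuous piecewise linear function $\kappa$ that equals $1$ on $[-1.4,1.4]$, vanishes outside $[-1.5,1.5]$, and has integral zero. For each list $j$, residue $r\in\{0,1,2\}$ and label coordinate $c$, define

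$$L_{j,r,c}(x)=\sum_{i\in I,\ i\equiv r\ (\mathrm{mod}\ 3)}\ell_j(i)_c\,\kappa(x-i),\qquad W_r(x)=10\big(\operatorname{dist}(x,r+3\mathbb Z)-1.2\big)_+ .$$

Label coordinates are read as integers in $\{0,\dots,\rho-1\}$. The functions $L_{j,r,c}$ are the tables. Since $\kappa$ has integral zero, a table and its primitive depend on at most two labels on any interval of length $2$.

Let $\tau=1/(100dN)$ and $|u|=\sum_ju_j$. For each *type* $\mathbf r\in\{0,1,2\}^d$, put

$$A_{\mathbf r}(u)=1-\sum_jW_{r_j}(u_j)-\sum_c2\operatorname{dist}\Big(\sum_jL_{j,r_j,c}(u_j),\ \rho\mathbb Z\Big).$$

The circuit outputs

$$\Phi(u)=\tau|u|-\Big(\chi(u)+2\tau|u|-\tfrac14\Big)_+,\qquad\text{where}\quad \chi(u)=\min\Big\{\sum_{\mathbf r}A_{\mathbf r}(u)_+,\ \tfrac12\Big\}. \tag{4}$$

This circuit has depth $10$ and is $O(\rho)$-bounded. Its number of variables depends only on $d$ and is $2^{O(d)}$. Away from the chain, $\Phi$ decreases toward the origin. Near the chain, it decreases toward $v_n$.

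**Lemma 3.** *Let $\theta=1/(100d)$. If the labels are faithful, every $(\theta,\tau/4)$-stationary point $u$ of (4) satisfies $\|u-v_n\|_\infty<1.31$.*

**Lemma 4.** *Fix $d\ge4$ and let $\rho\to\infty$. There is a distribution on chains and labels under which the labels are faithful with probability $1-o(1)$. Any deterministic algorithm that adaptively reads fewer than $\rho^{d-3}$ labels reads all cells of $v_n$ with probability $o(1)$, uniformly over algorithms.*

See Appendices C and D for the proofs.

### 4.4 Intuitive interpretation

On the unit cube a cell has width $1/N$. With bounded curvature, a valley of that width has depth of order $1/N^2$. This depth can sustain a slope of order $1/N^2$ along a valley of constant length. At accuracy $\varepsilon\approx N^{-2}$ an algorithm must therefore find the end of the valley, which takes almost $N\approx\varepsilon^{-1/2}$ measurements.

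## 5 General case: dynamic-routing

### 5.1 Algorithm with a matching exponent

Write $z=(F,Y)\in\mathbb R^m$ for the load vector, where now $m=|\mathcal E|+|\mathcal V|$. The total cost is $g(z)=\sum_eg_e(z_e)$. Let $Z$ be the compact set of attainable load vectors. Each coordinate projection $Z_e$ is an interval, because the set of strategies is connected. One period can measure $g_e$ at any chosen point of $Z_e$.

**Algorithm 1** (parameter $\varepsilon\in(0,1)$).

1. Set $R_0=\max\{1,\operatorname{diam}Z\}$, $R_i=4^{-i}R_0$, $\mu_i=2^i\varepsilon/R_0$ and $\Delta_i=\mu_iR_i^2$. Let $J$ be the least index with $\Delta_J\le\varepsilon^2$.
2. For $i=0,\dots,J$:
   - Let $U_0=\mathbb R^m$. For $i\ge1$, let $U_i$ be the closed Euclidean ball of radius $R_{i-1}$ about $z^{i-1}$.
   - Measure each $g_e$ on the intersection of $Z_e$ with the projection of $U_i$. Use a grid of spacing at most $\sqrt{\Delta_i/m}$ that includes the endpoints. Let $\hat g$ be the sum of the piecewise linear interpolants.
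   - Let $z^i$ minimize $\hat g(z)+\sum_{l<i}\mu_l\|z-z^l\|^2$ over $Z\cap U_i$.
3. Measure at $z^J$. Take a strategy whose load vector minimizes, over $Z$,
$$M(z)=g(z^J)+\nabla g(z^J)\cdot(z-z^J)+\|z-z^J\|^2+\sum_{l<J}\mu_l\|z-z^l\|^2 .$$
4. Compute marginals $\hat\delta_{ij}(k)$ using $\nabla M$ at this load vector in place of the true derivatives. Visit the nodes of each item, downstream nodes first. Wherever $t_i(k)=0$, move the whole forwarded fraction to a permitted hop with least $\hat\delta_{ij}(k)$, and update the marginals. Output the resulting strategy.

**Theorem 2.** *On every network with static blocked sets and admissible costs, Algorithm 1 uses $O(\varepsilon^{-1/2})$ periods and outputs a strategy satisfying the $O(\varepsilon)$-condition. The constants depend only on the network. Hence $Q(\varepsilon)=O(\varepsilon^{-1/2})$.*

See Appendix F for the proof.

### 5.2 Corollaries

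Theorems 1 and 2 give the exponent.

**Corollary 1.** *Over all networks with static blocked sets, and also over all networks with fixed routing,*

$$\sup_{\text{networks}}\ \limsup_{\varepsilon\to0}\ \frac{\log Q(\varepsilon)}{\log(1/\varepsilon)}=\frac12 .$$

The last two steps of Algorithm 1 also give the comparison with routing alone. It is proved at the end of Appendix F.

**Corollary 2.** *Fix $y=0$. On every network with static blocked sets and admissible costs, $O(\log(1/\varepsilon))$ periods suffice to satisfy the routing condition (1).*

Gradient projection with a constant stepsize $\alpha$ does not attain the exponent $1/2$. Take a triangle with one requester of rate $1$ and cache costs $B_i(Y)=Y$. Give the direct route a linear cost of slope $1/4+2\varepsilon$, and each link of the other route slope $1/8$. Starting from the direct route, the update of [1] moves a fraction $2\alpha\varepsilon$ per period. Condition (1) therefore fails for $\Omega(1/(\alpha\varepsilon))$ periods.

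## 6 Future directions

**Weaker observations.** Theorem 1 applies to distributed algorithms and to algorithms that see only marginal costs. Algorithm 1 is neither. We do not know whether either restriction raises the exponent.

**Other routing rules.** Our bounds use the static blocked sets of Theorem 4 of [1]. We have not treated dynamic blocked sets or unrestricted routing.

**Small networks and structured costs.** Our networks grow as the exponent approaches $1/2$, and their link costs are adversarial piecewise quadratic functions. It remains open whether a single network requires $\Omega(\varepsilon^{-1/2})$ periods. The lower bound says nothing about costs from a known parametric family, such as M/M/1 delays.

## 7 Conclusion

With static blocked sets and unknown admissible costs, the number of periods needed to reach the modified condition on a fixed network has worst-case exponent exactly $1/2$. No acceleration of the algorithm of Zhang and Yeh can therefore converge geometrically, uniformly over these costs, even with fixed routing. Such convergence is possible when caching is disabled.

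## Appendix A Proof of Lemma 1

Constants in this appendix depend only on $m$.

**Convex pieces.** Add a variable $x_0\in[0,1]$, and let all components involving index $0$ be zero. Put $w_0=m$, $w_1=\dots=w_m=1$, and

$$R(x)=\sum_{a=0}^mw_ax_a-m,\qquad \tilde f=f+R^2/2 .$$

For $0\le a<b\le m$ and $s\in[0,2]$, define

$$D_{ab}(s)=f_{ab}(s)-f_{ab}(0)+w_aw_bs^2/2+2s .$$

This function is convex and its derivative is at least $1$. We treat the index $ab$ as unordered. Each product $x_ax_b$ has the same coefficient in $R^2/2$ as in $\sum_{a<b}w_aw_b(x_a+x_b)^2/2$. Hence

$$\tilde f(x)=\sum_{a<b}D_{ab}(x_a+x_b)+\sum_ah_a(x_a)+\text{const},$$

where $h_a$ is $f_a-f_a(0)$ plus a quadratic polynomial that vanishes at $0$ and does not depend on $f$.

Choose $\beta=\beta(m)\ge2$ such that, on $[0,1]$, every $h_a'$ is $\beta$-Lipschitz and $|h_a'|\le\beta-1$. Then

$$D_a(s)=h_a(s)+\beta s^2/2+\beta s$$

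is convex on $[0,1]$, with derivative at least $1$.

**The network.** The items are $0,\dots,m$. For each pair $\{a,b\}$ create a shared hop $e_{ab}\to e'_{ab}$. Item $a$ is requested only at a node $o_a$, with rate $1$. Its route starts with $o_a\to o'_a$, crosses the $m$ shared hops that involve $a$, and ends with $c_a\to s_a$. The node $s_a$ is its server. These pieces are joined by $m+1$ connector hops used only by item $a$.

Add all opposite links. A node off the route of $a$ has as its next hop for $a$ the next node on a shortest path to that route. This defines acyclic fixed routing.

By the cost of a hop we mean the cost of the opposite link, which carries the responses. Assign costs as follows.

| Hop or node | Cost |
|---|---|
| $o_a\to o'_a$ | $D_a(F)$ |
| $e_{ab}\to e'_{ab}$ | $D_{ab}(F)$ |
| $c_a\to s_a$ | $\beta F$ |
| any other hop | $F$ |
| cache at $o_a$ | $(2\beta+m+1)Y$ |
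| cache at $c_a$ | $\beta Y^2/2$ |
| any other cache | $PY$ |

Here $P=P(m)$ exceeds by at least $1$ the largest possible sum of link marginals on a route. Extend each cost linearly beyond its largest attainable load. Dividing all costs by a constant makes them admissible. Part (a) is immediate.

**Decoding.** We use the undivided costs, for which the conclusions of (2) and (3) hold with error $O(\varepsilon)$. Put $x_a=1-y_{o_a}(a)$ and $\bar y_a=y_{c_a}(a)$.

All other caching fractions are $O(\varepsilon)$. Off the route of $a$, this follows from (3), since $t_i(a)=0$ and $B_i'(Y_i)\ge y_i(a)$. At the remaining nodes on the route, it follows from (3) and the choice of $P$.

At $c_a$ the arrival rate of $a$ is therefore $x_a+O(\varepsilon)$. The forwarding marginal there is $\beta$, and the cache marginal is $\beta\bar y_a+O(\varepsilon)$. Condition (3) gives $\bar y_a\le x_a+O(\varepsilon)$, which also holds trivially if $\bar y_a\le\varepsilon$. Condition (2) gives $x_a\le\bar y_a+O(\varepsilon)$, which also holds trivially if $1-\bar y_a\le\varepsilon$. Thus $\bar y_a=x_a+O(\varepsilon)$.

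At $o_a$ the arrival rate is $1$. The forwarding marginal minus the cache marginal equals

$$D_a'(x_a)+\sum_{b\ne a}D'_{ab}(x_a+x_b)+(m+1)+\beta(1-\bar y_a)-(2\beta+m+1)+O(\varepsilon),$$

which is $\partial_a\tilde f(x)+O(\varepsilon)$. Round every coordinate within $\varepsilon$ of $0$ or $1$ to that endpoint. By (2) and (3), the result is an $O(\varepsilon)$-KKT point of $\tilde f$.

Finally, $\partial_0\tilde f=mR$. If $R>0$ then $x_0>0$, and if $R<0$ then $x_0<1$. So $|R|=O(\varepsilon)$. Since $\partial_af=\partial_a\tilde f-R$ for $a\ge1$, deleting $x_0$ proves (b). ∎

## Appendix B Proof of Lemma 2

**Rescaling.** Let $K=4m\Lambda$, and multiply each variable of depth $h$ by $K^{-h}$. Inputs have depth $0$. In the rescaled circuit all coefficients, constants, slopes and values $p(0)$ have absolute value at most $1/(4m)$.

Give each gate $b$ a free variable $z_b\in[-N/2,N/2]$. Keep the inputs in $[0,N]$. On this box, the function computed by each gate from its arguments has absolute value at most $N/4$.

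**Gate penalties.** For an affine gate computing $\ell$, let $\Gamma=(z-\ell)^2/2$.

For a unary gate computing $p(s)$, let $E$ be an antiderivative of $p$. For a table, take the primitive. The map $s\mapsto s+p(s)$ is an increasing bijection of $\mathbb R$, so we can define $\tilde E$ by

$$\tilde E(s+p(s))=E(s)+p(s)^2/2 .$$

Differentiating on each piece gives $\tilde E'(s+p(s))=p(s)$. Hence $\tilde E$ is continuously differentiable and $\tilde E'$ is $1$-Lipschitz. Let

$$\Gamma(s,z)=z^2/2+E(s)-\tilde E(s+z).$$

Given $(s,z)$, define $\mu$ by $(s+\mu)+p(s+\mu)=s+z$. Let $\sigma$ be the secant slope of $p$ between $s$ and $s+\mu$, or a one-sided slope at $s$ if $\mu=0$. Then

$$\partial_z\Gamma=\mu,\qquad\partial_s\Gamma=-\sigma\mu,\qquad z-p(s)=(1+\sigma)\mu. \tag{5}$$

For an affine gate the first two identities hold with $\mu=z-\ell$ and with $\sigma$ the coefficient of the argument. Write $\mu_b$ and $\sigma_{ba}$ for these quantities at gate $b$ with argument $a$. Set $\sigma_{ba}=0$ if $a$ is not an argument of $b$. In all cases $|\sigma_{ba}|\le1/(4m)$.

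**The function.** Let $\lambda=\theta/(8K^H)$ and

$$\Psi=\sum_b\Gamma_b+\lambda z_{\rm out}.$$

Substitute $Nx$ for each input and $Nx-N/2$ for each gate variable, and let $f=\Psi/(LN^2)$.

The derivatives of $E$ and $\tilde E$ are $1$-Lipschitz and $O(N)$ on the relevant ranges. The remaining terms are quadratic, and $2x_ax_b=(x_a+x_b)^2-x_a^2-x_b^2$. So $f$ is pairwise for a large enough $L=L(m)$.

A table enters $f$ only through $E$ and $\tilde E$. After rescaling it satisfies $|p|\le1/4$, so the solution of $s+p(s)=w$ lies within $1/4$ of $w$. The germs of $E$ and $\tilde E$ at $w$ are thus determined by $p$ and $E$ on $[w-1,w+1]$. This proves (a).

**Gate errors are small.** An $\eta$-KKT point of $f$ is a KKT point of $\Psi$ with tolerance $\eta'=LN\eta$. Define

$$\omega=m\eta'K^H/\lambda=8mL(4m)^{2H}\Lambda^{2H}N\eta/\theta .$$

The hypothesis $\omega\le1$ gives $\eta'\le\lambda$.

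We show, from the last gate backward, that each $z_b$ is interior and $|\mu_b|\le3\lambda$. We have

$$\partial_b\Psi=\mu_b-\sum_c\sigma_{cb}\mu_c+\lambda\mathbf 1_{b=\rm out},$$

where only later gates $c$ contribute. By induction, $|\partial_b\Psi-\mu_b|\le7\lambda/4$.

If $z_b=N/2$, then $z_b$ exceeds the value of its gate function by at least $N/4\ge1$. By (5), $\mu_b\ge4/5$. Since $\lambda\le1/8$, this gives $\partial_b\Psi>\lambda\ge\eta'$, contrary to the KKT condition. The case $z_b=-N/2$ is symmetric. So $z_b$ is interior, $|\partial_b\Psi|\le\eta'$, and $|\mu_b|\le3\lambda$.

Each $z_b$ is now within $15\lambda/4$ of its gate function. Forward induction shows that it is within $5\lambda$ of its exact value at the input $u$, because $15\lambda/4+5\lambda/4=5\lambda$. Every secant interval therefore lies within $8\lambda$ of the exact argument. In the original units this distance is at most $\theta$. Thus the slopes $\sigma$, returned to the original units, define a $\theta$-gradient $g$.

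**The inputs see this gradient.** Fix an input $j$. Let $J_j=1$, let $J_a=0$ for the other inputs, and let $J_b=\sum_a\sigma_{ba}J_a$ for gates. Then $|J_b|\le1$ and $J_{\rm out}=K^{-H}g_j$. Summing over all variables gives

$$\sum_aJ_a\,\partial_a\Psi=\sum_b\mu_b\Big(J_b-\sum_a\sigma_{ba}J_a\Big)+\lambda J_{\rm out}=\lambda K^{-H}g_j .$$

Hence $|\partial_j\Psi-\lambda K^{-H}g_j|\le(m-1)\eta'$. The KKT inequalities for input $j$ now give those for $g_j$ with tolerance $\omega$. ∎

## Appendix C Proof of Lemma 3

Let $g$ be a $\theta$-gradient that witnesses stationarity.

Call a type *live* if $A_{\mathbf r}(u)\ge-\theta$. Other types contribute to neither $\chi$ nor $g$. For a live type every $W_{r_j}(u_j)$ is at most $1+\theta$. So there is a unique $v\in I^d$ with $v\equiv\mathbf r\pmod3$ and $\|u-v\|_\infty<1.31$.

The tables of this type are constant within $\theta$ of their arguments and return the labels of $v$. A label sum that is nonzero modulo $\rho$ would give $A_{\mathbf r}\le-1$. Hence $v$ is a chain point $v_s$, and we call the index $s$ live. The tables of a live type have slope zero, so

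$$g_j=\tau(1-2\psi)+\psi\pi_j,\qquad\pi_j=\sigma\sum_{s\ \rm live}a_sw_{sj}.$$

Here $\psi,\sigma,a_s\in[0,1]$ are the slopes given to the outer positive part in (4), the minimum, and the positive part of $A_{\mathbf r}$. The number $w_{sj}$ is the slope given to $W_{r_j}$ at $u_j$. We have

$$w_{sj}>0\Rightarrow u_j-v_{sj}\in[1.19,1.31),\qquad w_{sj}<0\Rightarrow u_j-v_{sj}\in(-1.31,-1.19]. \tag{6}$$

These two cases force different fractional parts of $u_j$. So the terms of $\pi_j$ never have opposite signs. Moreover, $\pi_j\ne0$ implies that $u_j$ is not an integer, and hence that $0<u_j<N$.

We also have

$$\|u-v_s\|_\infty>1.2\quad\text{for every }s. \tag{7}$$

Otherwise some $A_{\mathbf r}$ equals $1$, so $\sigma=0$, $\psi=1$ and $g_j=-\tau$. Since then $u_j\le2n+1.2<N$, this contradicts stationarity.

**Case $\psi\le1/4$.** By (7), $u\ne0$. Since $\tau(1-2\psi)\ge\tau/2$, stationarity forces $\pi_j<0$ whenever $u_j>0$. Let $s$ be the largest live index. By (6) and the monotonicity of the chain, $u_j-v_{sj}\in(-1.31,-1.19]$ whenever $u_j>0$.

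Thus $s\ge1$, and $u_j-v_{s-1,j}\in(-0.31,0.81]$ for those $j$. If $u_j=0$, then $0\le v_{s-1,j}\le v_{sj}\le1$. So $\|u-v_{s-1}\|_\infty\le1.2$, contradicting (7).

**Case $1/4<\psi<3/4$.** The argument of the outer positive part is within $\theta$ of zero. Since $0\le2\tau|u|\le0.02$, we get $\chi\in[0.22,0.26]$ and $\sigma=1$.

At most three indices are live, because their first coordinates are distinct integers within $1.31$ of $u_1$. So the type of some live $s$ has $A_{\mathbf r}\in[0.07,0.26]$, and $a_s=1$. For some $j$ we then have $W_{r_j}(u_j)\ge0.74/d$. This gives $1.2+\theta<|u_j-v_{sj}|<1.31$, so $|w_{sj}|=10$.

There is no cancellation in $\pi_j$, so $|\pi_j|\ge10$ and $|g_j|\ge2.5-\tau$. Since $0<u_j<N$, this contradicts stationarity.

**Case $\psi\ge3/4$.** Now $\chi\ge0.22$, so some index is live and every $u_j<N$. Since $\tau(1-2\psi)\le-\tau/2$, stationarity forces $\pi_j>0$ for all $j$. Let $s$ be the smallest live index. By (6) and monotonicity, $u_j-v_{sj}\in[1.19,1.31)$ for all $j$.

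If $s<n$, then $u_j-v_{s+1,j}\in[-0.81,0.31)$ for all $j$, contradicting (7). Hence $s=n$. ∎

## Appendix D Proof of Lemma 4

**The chain.** Let $h=\lfloor\log_2n\rfloor+1$. For each level $l=0,\dots,h-1$, partition the positive integers into consecutive blocks of length $2^l$. For each list, level and block, draw an independent uniform variable in $[0,1]$.

The *speed* of list $j$ at step $s$ is $1$ plus the average of its $h$ variables whose blocks contain $s$. Let $v_{sj}$ be the integer part of the sum of its first $s$ speeds. Speeds lie in $[1,2]$, so this is a chain.

Let $\mathcal F_s$ be generated by the variables whose blocks start at or before step $s$. It determines $v_0,\dots,v_s$, and the lists are independent given $\mathcal F_s$.

For $1\le x\le n-s$, the steps $s+1,\dots,s+x$ contain a whole block of length greater than $x/4$. The variable of this block is independent of $\mathcal F_s$ and of all other variables. Its contribution to the sum of speeds is uniform on an interval longer than $x/(4h)$. Therefore, for every integer $i$,

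$$\Pr[v_{s+x,j}=i\mid\mathcal F_s]\le4h/x. \tag{8}$$

**The labels.** Draw the labels uniformly, subject to summing to zero at every chain point. Different chain points have disjoint cells. At any other point of $I^d$ the $d$ labels are therefore independent and uniform. Since $|I|\le3n$, the labels fail to be faithful with probability at most

$$(3n)^d\rho^{-d^2-1}=3^d/\rho=o(1).$$

**The frontier.** Let $R=\rho^3$. Suppose the algorithm reads at most $q<n/R$ cells, without repetition. Given a set $S$ of cells, call an index $s$ *safe* if, for every list $j$ and integer $x\ge1$, at most $x/R$ cells of $S$ lie in list $j$ at positions in $(v_{sj},v_{sj}+x]$.

At most $R|S|$ indices are unsafe. To see this, fix a list, and call a position $i\ge0$ bad if some interval $(i,i+x]$ contains more than $x/R$ of its cells from $S$. Take the least bad $i$ and such an $x$, discard the positions $i,\dots,i+x-1$, and repeat. The intervals $(i,i+x]$ chosen in this way are disjoint. So the number of bad positions is at most $R$ times the number of cells of $S$ in that list. Since $v_{sj}$ is strictly increasing in $s$, summing over the lists proves the claim.

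Let $S$ be the set of cells requested so far, including the current request. The *frontier* is the least safe index. It never decreases, and it is at most $Rq<n$.

If $s$ is safe for a fixed set $S$, then (8) and $v_{s+x,j}\in(v_{sj},v_{sj}+2x]$ give

$$\Pr[\text{all cells of }v_{s+x}\text{ lie in }S\mid\mathcal F_s]\le\Big(\frac{2x}{R}\cdot\frac{4h}{x}\Big)^d=(8h/R)^d. \tag{9}$$

**Coupling.** Draw independent uniform labels $\zeta_1,\zeta_2,\dots$, independently of the chain. The real experiment can be run as follows. Answer request number $a$ with $\zeta_a$, unless it is the last unread cell of a chain point. In that case, answer with the label that makes the sum zero.

Define an *ideal* experiment in which this exception applies only to chain points whose index is at most the current frontier.

Fix the $\zeta$'s. In the ideal experiment, the event that request $a$ produces the set $S$ and the frontier $s$ is determined by $v_0,\dots,v_s$. Indeed, earlier answers use only chain points up to earlier frontiers, and the safety of an index depends only on its chain point and the requested cells. So (9) applies conditionally on this event.

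Take a union bound over requests and indices. The probability that some chain point beyond the current frontier ever has all its cells requested is at most

$$qn(8h/R)^d\le n^2(8h/R)^d=(8h/\rho)^d=o(1),$$

since $h=O(d\log\rho)$. Outside this event the two experiments coincide. The index $n$ is always beyond the frontier, so in that case some cell of $v_n$ is unread. ∎

## Appendix E Proof of Theorem 1

Constants in this appendix depend only on $d$.

Apply Lemma 2 to the circuit (4), with $H=10$, $\Lambda=O(\rho)$ and $\theta=1/(100d)$. Then apply Lemma 1. The resulting network and its cache costs depend only on $d$, and it has $2^{O(d)}$ nodes. The costs are admissible for every choice of labels.

A strategy satisfying the $\varepsilon$-condition yields, without further measurement, a $(\theta,\omega)$-stationary point $u$ with $\omega=O(\rho^{20}N\varepsilon)$, provided $\omega\le1$. Since $\tau=1/(100dN)$ and $N=O(\rho^d)$, we have $\omega\le\tau/4$ whenever

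$$\varepsilon\le c\,\rho^{-2d-20}$$

for a suitable $c>0$. Given a small $\varepsilon$, take the largest integer $\rho$ that satisfies this inequality. Draw the chain and the labels as in Lemma 4.

Consider an algorithm that uses $q$ periods, and fix its random choices. By Lemmas 1(a) and 2(a), each period can be simulated by reading $O(1)$ labels. After the algorithm stops, decode $u$ from its output and read every cell $(j,i)$ with $|i-u_j|<1.31$. This takes at most $3d$ further reads.

If the labels are faithful and the output satisfies the $\varepsilon$-condition, Lemma 3 shows that all cells of $v_n$ have now been read. If $q\le c'\rho^{d-3}$ for a small enough $c'>0$, and $\rho$ is large, the total number of reads is below $\rho^{d-3}$. By Lemma 4, the success probability is then $o(1)$.

This remains true after averaging over the algorithm's random choices. So for some admissible costs the algorithm succeeds with probability below $1/2$. Therefore

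$$Q(\varepsilon)\ge c'\rho^{d-3}=\Omega\big(\varepsilon^{-(d-3)/(2d+20)}\big).\qquad∎$$

## Appendix F Proofs of Theorem 2 and Corollary 2

**Number of periods.** We have $\Delta_i=\varepsilon R_08^{-i}$, so $J=O(\log(2/\varepsilon))$. Stage $i$ uses

$$O\big(1+4^{-i}/\sqrt{\Delta_i}\big)=O\big(1+2^{-i/2}\varepsilon^{-1/2}\big)$$

periods. The total is $O(\varepsilon^{-1/2})$.

**The invariant.** Let $G_i(z)=g(z)+\sum_{l<i}\mu_l\|z-z^l\|^2$. We claim that

$$G_i(z^i)\le\min_ZG_i+\Delta_i. \tag{10}$$

Each interpolant has error at most $\Delta_i/(8m)$. So $z^i$ minimizes $G_i$ over $Z\cap U_i$ up to $\Delta_i/4$. It remains to check that $U_i$ contains the minimizers of $G_i$ on $Z$.

This is clear for $i=0$. For $i\ge1$, induction shows that any $z\in Z\setminus U_i$ satisfies

$$G_i(z)>\min_ZG_{i-1}+\mu_{i-1}R_{i-1}^2\ge G_{i-1}(z^{i-1})=G_i(z^{i-1}).$$

This proves (10).

**The final model has nearly correct marginals.** Since $\nabla g$ is $1$-Lipschitz,

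$$M(z)\ge G_J(z)+\tfrac12\|z-z^J\|^2\quad\text{on }Z,\qquad M(z^J)=G_J(z^J).$$

By (10), the minimizer $z^*$ chosen in step 3 satisfies $\|z^*-z^J\|\le\sqrt{2\Delta_J}\le2\varepsilon$.

For $l<J$ we have $\mu_lR_l=2^{-l}\varepsilon$ and $\mu_lR_l^2>\varepsilon^2$, so $R_l>\varepsilon$. Since $\|z^{i+1}-z^i\|\le R_i$, it follows that

$$\|z^*-z^l\|\le\tfrac43R_l+2\varepsilon\le4R_l .$$

Consequently

$$\|\nabla M(z^*)-\nabla g(z^*)\|\le3\|z^*-z^J\|+\sum_{l<J}8\mu_lR_l\le22\varepsilon. \tag{11}$$

**From loads to the modified condition.** Step 4 changes forwarding only where no requests arrive, so it changes no arrival rate and no load. The output therefore minimizes $M$, viewed as a smooth function of the strategy on a product of simplices.

The partial derivatives of this function are $t_i(k)\hat\delta_{ij}(k)$ and $\partial M/\partial Y_i$. At a minimizer, every positive variable has the least partial derivative in its simplex. This gives (2) and (3) with zero error for the marginals of $M$. It also gives (1) wherever $t_i(k)>0$. Where $t_i(k)=0$, step 4 enforces (1), since later changes at upstream nodes do not affect $\hat\delta_{ij}(k)$.

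Each $\delta_{ij}(k)$ is an expected sum of link marginals along a path of fewer than $|\mathcal V|$ hops. By (11),

$$|\delta_{ij}(k)-\hat\delta_{ij}(k)|\le22|\mathcal V|\varepsilon .$$

The cache marginals differ by at most $22\varepsilon$, and $t_i(k)\le\sum_vr_v(k)$. Hence the output satisfies the $O(\varepsilon)$-condition for the true costs. Running the algorithm with $\varepsilon$ divided by a constant proves Theorem 2. ∎

**Routing alone.** With $y=0$, the attainable flows of each item are exactly the nonnegative solutions of the conservation equations on its acyclic graph. So $Z$ is a fixed polytope, and $g$ is convex on it. One period gives $g$ and $\nabla g$ at any chosen point of $Z$.

The center of gravity method minimizes a continuous convex function with values in $[-B,B]$ on a $p$-dimensional convex body to within $2B(1-1/e)^{q/p}$, using $q$ such measurements [16, Theorem 2.1]. Apply it in the affine hull of $Z$; the case where $Z$ is a single point is trivial. It finds $z^0\in Z$ with $g(z^0)\le\min_Zg+\varepsilon^2$ in $O(\log(1/\varepsilon))$ periods.

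Now run steps 3 and 4 with $J=0$ and $y$ fixed at zero. The argument above gives (1) with error $O(\varepsilon)$. Rescaling $\varepsilon$ proves Corollary 2. ∎
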